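# On the existence and accuracy of functional observers with bounded unknown input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known criterion for a strong functional observer matches invariant zeros, with multiplicities, in the closed right half-plane, and requires a sequence of Toeplitz kernel inclusions. We ask how much of it remains when a bound on the unknown input is known and the observer may be nonlinear. The plant is detectable, linear and time-invariant, of order $n$, with small perturbations in its state and output equations. For convergence under vanishing perturbations, multiplicities on the imaginary axis and all inclusions but the first can be dropped, and the remaining conditions are necessary and sufficient. The dropped data determine a rational exponent $\theta\in(0,1]$. A time-invariant observer of order at most $4n$, which does not know the perturbation level $\varepsilon$, has asymptotic error $O(\varepsilon^\theta)$. If $\theta<1$, no causal estimator has a better exponent. The case $\theta=1$ is exactly strong$^\star$ functional detectability. When imaginary zeros limit the noise-free convergence rate, the optimal rate is also determined, and the same observer attains it.

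## I. Introduction

Consider the plant of [Hautus, 1983] and [Di Loreto and Ébérard, 2025], with a perturbation $v=(v_1,v_2)$ added:

$$
\Sigma:\qquad \dot x=Ax+Bu+v_1,\qquad y=Cx+Du+v_2,\qquad z=Ex+Fu. \tag{1}
$$

Here $x\in\mathbb R^n$, the input $u\in\mathbb R^m$ is unknown, $y$ is measured and $z$ is to be estimated. An *observer* is a system

$$
\Omega:\qquad \dot\xi=f(\xi,y),\qquad \hat z=Q\xi+Ry, \tag{2}
$$

with $f$ locally Lipschitz. Its order is $\dim\xi$.

For $v=0$, Hautus showed that a linear observer converging for every input exists if and only if $y\to0$ implies $z\to0$. This property is strong$^\star$ functional detectability. The weaker property that $y=0$ implies $z\to0$ is strong functional detectability. Di Loreto and Ébérard express them by invariant zeros, counted with multiplicities, and by infinitely many Toeplitz kernel inclusions. For $F=0$, finite rank tests and a design are given in [Darouach, 2026].

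The multiplicities and the higher inclusions are what separates this criterion from a pointwise rank test. On the imaginary axis and at infinity, the usual trajectories showing their necessity have unbounded inputs. This suggests the question studied here: *what role do these data keep when the unknown input is bounded?*

Two lines of work are close. Sliding-mode observers use an input bound to differentiate the output exactly [Fridman et al., 2007; Bejarano et al., 2009; Bejarano, 2011]. For differentiation itself, the optimal noise exponents are attained in [Levant, 2003], and optimal constants are treated in [Seeber and Haimovich, 2023, 2026]. To our knowledge, these observers all require that $y=0$ force the estimated quantity to zero for every input.

Almost disturbance decoupling [Willems, 1982] does tolerate imaginary zeros. Conditions that are pointwise on the imaginary axis, like (6) below, are familiar from its $H_\infty$ version [Scherer, 1992; Saberi et al., 2007], and their algebraic form is not claimed as new. That theory provides a family of linear filters, each of which in general leaves a residual error.

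The contributions are as follows, for detectable $(C,A)$.

- Theorem 7 characterizes the plants for which a single causal estimator converges under a known input bound and vanishing perturbations. Strong functional detectability is neither necessary nor sufficient.
- Theorem 10 gives an observer of order at most $4n$, with its noise exponent and noise-free rate. It also gives matching lower bounds whenever the exponent is below one or the rate is polynomial.
- Theorem 14 shows that nonlinearity and knowledge of the bound are both unavoidable, unless the plant is strong$^\star$ functional detectable.

The main new construction is Lemma 11, a counterpart for imaginary zeros of Levant's robust exact differentiator. It uses a dynamically scaled gain, an idea found in [Praly, 2003; Sanfelice and Praly, 2011], with a different adaptation law.

## II. Notations

Signals are defined on $[0,\infty)$, measurable and locally bounded. We write $\|f\|_a=\limsup_{t\to\infty}|f(t)|$, $\rho^+=\max(\rho,0)$, and $\mathrm j$ for the imaginary unit. Set

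$$
P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix}=sP_1-P_0,\qquad Z=\begin{bmatrix}E&F\end{bmatrix},\qquad P_e=\begin{bmatrix}P\\ Z\end{bmatrix}.
$$

With $w=(x,u)$, equations (1) read $P(\tfrac{d}{dt})w=(v_1,\,y-v_2)$ and $z=Zw$. Invariant zeros are the roots of the invariant polynomials of the Smith form. The lower block-triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{k-1}B$ is denoted by $M^k_{C,D}$, and $M^k_{E,F}$ is defined likewise.

In dimension $d$, the canonical basis is $(\mathbf e_i)$ and $N$ is the shift $N\eta=(\eta_2,\dots,\eta_d,0)$. We put $\Delta=\operatorname{diag}(1,\dots,d)$ and $\Gamma=\operatorname{diag}(d,\dots,1)$, so that $\ell^\Delta=\operatorname{diag}(\ell,\dots,\ell^d)$.

## III. Preliminaries

**Definition 1.** An *estimator* is any map $y\mapsto\hat z$ such that $\hat z(t)$ depends only on $y|_{[0,t]}$. It is *convergent* if $z-\hat z\to0$ for every $x(0)$, every input with $|u(t)|\le1$ for all $t$, and every $v\to0$. An observer is convergent if this holds for every $\xi(0)$.

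Any other known input bound reduces to $1$ by scaling.

**Remark 2.** Let $\mathscr N$ be the part of the unobservable subspace of $(C,A)$ associated with eigenvalues of nonnegative real part. If $E\mathscr N\ne0$, some free motion has $y=0$ and $z\not\to0$, so no estimator is convergent. If $E\mathscr N=0$, factoring out $\mathscr N$ changes neither $y$ nor $z$. Hence nothing is lost by the standing assumption that **$(C,A)$ is detectable**.

**Example 3.** The plant $\dot x_1=u$, $\dot x_2=x_1$, $y=x_1+x_2$, $z=u$ is strongly functional detectable [Di Loreto and Ébérard, 2025]. It will turn out to have no convergent estimator.

**Example 4.** For $0<i<r$, consider

$$
(\tfrac{d}{dt}+1)^r x_1=u,\qquad y=x_1^{(r)},\qquad z=x_1^{(i)},
$$

with state $(x_1,\dots,x_1^{(r-1)})$. For $r=2$, this is the estimation of the velocity of a suspended mass from an accelerometer. The motion $x_1=t^i$ gives $y=0$ and $z=i!$, so the plant is not strongly functional detectable. It will turn out to have a convergent observer.

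**Definition 5.** Vectors $\psi_0,\dots,\psi_{k-1}\in\mathbb C^{n+m}$ form a *chain* of length $k$

- at $\lambda\in\mathbb C$, if $P(\lambda)\psi_i+P_1\psi_{i-1}=0$ for $0\le i<k$, with $\psi_{-1}=0$;
- at $\infty$, if $P_1\psi_0=0$ and $P_1\psi_{i+1}=P_0\psi_i$ for $0\le i<k$, for some $\psi_k$.

The chain is *visible at $i$* if $Z\psi_i\neq0$, where $i<k$. Set $\theta=0$ if some chain at a point of positive real part is visible. Otherwise set

$$
\theta=\inf\{\,i/k:\ \text{some chain of length $k$ at a point of }\mathrm j\mathbb R\cup\{\infty\}\text{ is visible at }i\,\}, \tag{3}
$$

with $\theta=1$ if the set is empty. Let $\kappa$ be the least $i$ at which some chain at a point of $\mathrm j\mathbb R$ is visible, with $\kappa=\infty$ if there is none.

Chains at $\infty$ correspond, through their input components, to vectors $\mathbf q\in\operatorname{Ker}M^{k-1}_{C,D}$. The vectors $Z\psi_i$ are then the blocks of $M^{k-1}_{E,F}\mathbf q$.

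Recall the Kronecker form [Gantmacher, 1959, Ch. XII]. There are constant invertible $S,T$ such that $SP(s)T$ is block diagonal. In the coordinates $T^{-1}w$, each block gives equations of one of the following types, where $\gamma$ is the corresponding part of $SP(\frac d{dt})w$. We attach a *weight* to each coordinate.

| Type | Equations | Coordinates | Weight of $w_i$ |
|---|---|---|---|
| K1 | $\dot w_i=w_{i+1}+\gamma_i$ for $0\le i<r$ | $w_0,\dots,w_r$ | $0$ |
| K2 | $\dot w=(\lambda I+N)w+\gamma$ | $w_0,\dots,w_{r-1}$ | $0$ if $\operatorname{Re}\lambda>0$; $i/r$ if $\operatorname{Re}\lambda=0$; $1$ if $\operatorname{Re}\lambda<0$ |
| K3 | $\dot w_i=w_{i-1}+\gamma_i$ for $1\le i\le r$, and $w_r=\gamma_0$ | $w_0,\dots,w_r$ | $i/r$, or $1$ if $r=0$ |
| K4 | $\dot w=Nw+\gamma'$ and $w_0=\gamma''$ | $w_0,\dots,w_{r-1}$ | $1$ |

Zero rows are ignored. The integers $r$ add up to $\operatorname{rank}P_1=n$. The differentiated coordinates are linear functions of $x$, and the algebraic rows involve only the output equation. Blocks with nonreal $\lambda$ are taken in conjugate pairs, and all other blocks are real. A coordinate is *used* if its column in $ZT$ is nonzero.

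**Lemma 6.** *The number $\theta$ is the least weight of a used coordinate, or $1$ if there is none. If $\theta>0$, then $\kappa$ is the least index of a used coordinate in a K2 block with $\operatorname{Re}\lambda=0$.*

**Proof.** A chain is a sum of chains of the blocks. If it is visible at $i$, so is one of the summands.

A K1 block is spanned by the chains $(1,\lambda,\dots,\lambda^r)$ of length one with $\operatorname{Re}\lambda>0$. A K2 block is spanned by its Jordan chain and has nonzero chains only at its eigenvalue. A K3 block has nonzero chains only at $\infty$, and a K4 block has none. Thus a chain in the open right half-plane is visible exactly when a K1 block, or a K2 block with $\operatorname{Re}\lambda>0$, contains a used coordinate.

If this does not happen, only the imaginary K2 blocks and the K3 blocks contribute to (3). In both, the chains of length $k$ are given by

$$
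(\psi_i)_l=a_{i-l},\qquad\text{where } a_h=0\text{ for }h<\max(0,k-r). \tag{4}
$$

Hence $(\psi_i)_l\ne0$ requires

$$
i\ge l\quad\text{and}\quad 1\le k-i\le r-l, \tag{5}
$$

which gives $l<r$ and $i/k\ge l/r$. Conversely, for $k=r$, $a_0=1$ and all other $a_h=0$, the vector $\psi_l$ is the basis vector of the coordinate $w_l$. Both claims follow. $\square$

In particular, the infimum in (3) is attained, and $\theta$ is a fraction with denominator at most $n$.

## IV. Existence

**Theorem 7.** *Let $(C,A)$ be detectable. The following statements are equivalent.*

1. *There is a convergent estimator.*
2. *There is a convergent observer (2) of order at most $4n$.*
3. *$\theta>0$.*
4. *The following three conditions hold:*

$$
\operatorname{rank}P(\mathrm j\omega)=\operatorname{rank}P_e(\mathrm j\omega)\quad\text{for all }\omega\in\mathbb R, \tag{6a}
$$

$$
P\text{ and }P_e\text{ have the same invariant zeros, with multiplicities, in }\operatorname{Re}s>0, \tag{6b}
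$$

$$
\operatorname{Ker}D\subseteq\operatorname{Ker}F. \tag{6c}
$$

Condition (6c) is the Toeplitz inclusion $\operatorname{Ker}M^k_{C,D}\subseteq\operatorname{Ker}M^k_{E,F}$ for $k=0$. The observer is built in Section V. Necessity relies on the following lemma.

**Lemma 8.** *Let $0<t_1<t_2<\cdots\to\infty$, and let $w^k$ be smooth real solutions of $P(\frac d{dt})w=0$ such that*

$$
\sum_{k:\,t_k\ge t}|w^k(t)|\le1\quad(t\ge0),\qquad \sum_{l>k}|Zw^l(t_k)|\le\tfrac12|Zw^k(t_k)|\quad(k\geq1).
$$

*For every estimator, there is a trajectory with $v=0$ and $|u|\le1$ such that $|z(t_k)-\hat z(t_k)|\ge\frac12|Zw^k(t_k)|$ for all $k$.*

**Proof.** Let $\tilde w^k$ be the unperturbed trajectory that equals $w^k$ on $[0,t_k]$ and has zero input afterwards. For any signs $s_k$, the first hypothesis and dominated convergence show that $\sum s_k\tilde w^k$ is a trajectory with $|u|\le1$. Its output on $[0,t_k]$, and hence $\hat z(t_k)$, depends only on $s_1,\dots,s_{k-1}$. Choose $s_k$ inductively so that

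$$
\Big|\sum_{l\le k}s_lZ\tilde w^l(t_k)-\hat z(t_k)\Big|\ge|Zw^k(t_k)|.
$$

The second hypothesis bounds the remaining terms. $\square$

To produce such solutions, take a chain at $\lambda\in\mathbb C$ whose first visible index is $i$. Multiply it by a scalar so that $\operatorname{Re}Z\psi_i\neq0$. Then

$$
W(t)=\operatorname{Re}\Big(e^{\lambda t}\sum_{l=0}^i\frac{t^{i-l}}{(i-l)!}\psi_l\Big)
\quad\text{satisfies}\quad P(\tfrac d{dt})W=0,\quad ZW(t)=\operatorname{Re}(e^{\lambda t}Z\psi_i). \tag{7}
$$

**Proof of Theorem 7.** *3 ⇔ 4.* By Lemma 6, $\theta>0$ means that no chain on $\mathrm j\mathbb R\cup\{\infty\}$ is visible at $0$, and that no chain in $\operatorname{Re}s>0$ is visible at all. The first requirement is (6a) and (6c).

For the second, the Smith form shows that, for large $k$, the chains of length $k$ at $\lambda$ form a space of dimension

$$
k\,(n+m-\operatorname{normrank}P)+(\text{multiplicity of }\lambda\text{ as a zero of }P).
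$$

The invisible chains are the chains of $P_e$, for which the same formula holds. Short chains can be lengthened by prefixing zeros. Since (6a) makes the normal ranks equal, the second requirement is then (6b).

*3 ⇒ 2* follows from Theorem 10(i), and *2 ⇒ 1* is immediate.

*1 ⇒ 3.* Suppose $\theta=0$. There are three cases.

If a chain on $\mathrm j\mathbb R$ is visible at $0$, a small multiple of (7) has $|u|\le1$, $y=0$ and $z\not\to0$. No estimator distinguishes it from the zero trajectory.

If $Dq=0$ and $Fq\ne0$ for a real $q$, choose $\Phi$ such that $A+B\Phi$ is Hurwitz on the controllable subspace. Take $x(0)=0$ and $u=\Phi x+\pi(t)q$. Here $\pi$ consists of pulses at the integers, of a fixed small height and with widths tending to zero. Then $|u|\le1$, $x\to0$ and $z\not\to0$. The vanishing noise $v_2=-(C+D\Phi)x$ again makes $y=0$.

If a chain with $\operatorname{Re}\lambda>0$ is visible, then $W$ decays exponentially as $t\to-\infty$ and $ZW(0)\ne0$. Lemma 8 applies to $t_k=k\tau$ and $w^k=c\,W(\cdot-t_k)$, for $\tau$ large and $c$ small. The error does not tend to zero. $\square$

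This proof of necessity uses only trajectories with $v_1=0$.

**Example 9 (Examples 3 and 4 continued).** Example 3 violates (6c). Example 4 has $D=1$, and its only zero is a K2 block of size $r$ at $\lambda=0$, with $z=w_i$. Hence $\theta=i/r$ and $\kappa=i$. In particular, every rational number in $(0,1)$ occurs as $\theta$.

## V. Accuracy

**Theorem 10.** *Let $(C,A)$ be detectable and $\theta>0$.*

*(i) There are an observer (2) of order at most $4n$ and a constant $c$ with the following property. For all initial states, and all $u,v$ with $\|u\|_a\le1$ and $\|v\|_a\le1$, the solution exists on $[0,\infty)$ and*

$$
\|z-\hat z\|_a\le c\,\|v\|_a^{\theta}. \tag{8}
$$

*If moreover $v=0$, the error is $O(t^{-\kappa})$ when $\kappa<\infty$, and decays exponentially when $\kappa=\infty$.*

*(ii) If $\theta<1$, there is $c'>0$ such that, for every estimator and every $\varepsilon\in(0,1]$, some trajectory with $|u|\le1$ and $|v|\le\varepsilon$ has $\|z-\hat z\|_a\ge c'\varepsilon^\theta$. One can take $v_1=0$ if $(A,B)$ has no uncontrollable eigenvalue on $\mathrm j\mathbb R$.*

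*(iii) If $\kappa<\infty$, then for every estimator some trajectory with $|u|\le1$ and $v=0$ has $\limsup_{t\to\infty}t^\kappa|z-\hat z|>0$.*

The proof needs one observer for imaginary K2 blocks and one for K3 blocks. In both, $g$ is known, $\nu$ is unknown, and we assume that

$$
|w_0(t)|\le1,\qquad|\nu(t)|\le\delta^r\qquad\text{for } t\ge t_*, \tag{9}
$$

where $t_*$ and $\delta\in[0,1]$ are unknown. The vector $b$, the matrix $G=N-b\mathbf e_1^T$ and the constants $a,\alpha\in(0,\frac12]$ are those of Lemma 15 in the Appendix.

Consider first an imaginary block, with $\operatorname{Re}\lambda=0$, $r\ge2$ and $d=r-1$:

$$
\dot w_i=\lambda w_i+w_{i+1}+g_i+\nu_i\quad(0\le i\le d),\qquad w_r=0.
$$

For $K>0$, let $\chi_1,\chi_2$ be nonnegative, Lipschitz and $4K$-periodic, each with integral $4$ over a period. Modulo $4K$, let them be supported in $[K,2K]$ and $[3K,4K]$ respectively. Both vanish on the *gaps* $[2lK,(2l+1)K]$, $l\in\mathbb Z$. With $\hat w_r=0$ and $\ell_1(0),\ell_2(0)>0$, define

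$$
\begin{aligned}
&\zeta=\hat w_1+g_0,\qquad \mu=(1+|\zeta|)(|\sigma|-2)^+,\qquad \ell=\min(\ell_1,\ell_2),\\
&\dot{\hat w}_i=\lambda\hat w_i+\hat w_{i+1}+g_i-b_i\ell^i\zeta\qquad(1\le i\le d),\\
&\dot\sigma=\lambda\sigma+\zeta-\mu\sigma,\qquad\dot\phi=\mu,\\
&\dot\ell_k=-\alpha\ell_k^2+\chi_k(\phi)\mu\qquad(k=1,2).
\end{aligned} \tag{10}
$$

The second line is a linear observer of bandwidth $\ell$. If its estimate is right, $\sigma$ follows the bounded signal $w_0$, and $\phi$ records any drift of $\sigma$. The two gains are raised in turn, so that their minimum responds to the speed of that drift.

**Lemma 11.** *There are $K$ and $c$, depending only on $r$, such that all solutions of (10) exist on $[0,\infty)$ and, under (9), satisfy $\|\hat w_i-w_i\|_a\le c\,\delta^i$ for $1\le i\le d$. If $\delta=0$, then $\hat w_i-w_i=O(t^{-i})$.*

**Proof.** Multiplying $w,\hat w,g,\nu,\sigma$ by $e^{-\lambda t}$ reduces the problem to $\lambda=0$. Below, $c$ denotes constants depending only on $r$, and $c_K$ constants that may also depend on $K$.

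Put $e_i=\hat w_i-w_i$ for $1\le i\le d$, and $e_r=0$. Then

$$
\zeta=e_1+\dot w_0-\nu_0,\qquad \dot e_i=e_{i+1}-b_i\ell^i\zeta-\nu_i .
$$

With $\eta=\ell^{-\Delta}e+bw_0$ and $\rho=\dot\ell/\ell\ge-\alpha\ell$, this gives

$$
\dot\eta=(\ell G-\rho\Delta)(\eta-bw_0)+b\nu_0-\ell^{-\Delta}(\nu_1,\dots,\nu_d)^T. \tag{11}
$$

On a bounded interval of existence, $\ell$ is bounded away from zero, so Lemma 15 bounds $\eta$. Moreover, $|\sigma|$ decreases at rate at least $3$ while it exceeds $3$. Hence $\zeta$ and $\mu$ are $O(1+\ell)$, and $\dot\ell_k$ is at most a constant times $1+\ell_k$. This excludes finite escape. After increasing $t_*$, we may assume $|\sigma|\le3$ for $t\ge t_*$.

*Step 1: if $\delta>0$, $t\ge t_*+1/\delta$ and $\ell(t)\le\delta$, then $|e_i(t)|\le c_K\delta^i$.*

Choose $k$ with $\ell_k(t)\le\delta$, and let $J=[t-1/\delta,t]$. Since $\frac d{dt}(1/\ell_k)\le\frac12$, we have $\ell\le\ell_k\le2\delta$ on $J$. Therefore

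$$
\int_J\chi_k(\phi)\dot\phi\le\ell_k(t)+\alpha\int_J\ell_k^2\le3\delta<4 .
$$

So $\phi$ advances by less than one period on $J$, that is, $\int_J\mu<4K$. As $\zeta=\dot\sigma+\mu\sigma$, the primitive $\Psi(s)=\int_{t-1/\delta}^s\zeta$ satisfies $|\Psi|\le6+12K$ on $J$.

Since $\dot\ell\ge-2\delta^2$ on $J$, the total variation of $\ell$ there is at most $5\delta$. Integration by parts gives $|\int_s^t\ell^i\zeta|\le c_K\delta^i$ for $s\in J$. Also, $\frac{d}{ds}(\Psi-w_0)=e_1-\nu_0$ and $\int_J|\nu|\le\delta^d$. Lemma 16, applied to $(\Psi-w_0,e_1,\dots,e_d)$ with $\tau=1/\delta$, proves the claim.

*Step 2: for all large $t$,*

$$
|e_i|\le c\,\ell^i+c_K\delta^i. \tag{12}
$$

Where $t\ge t_*$ and $\ell\ge\delta$, we have $\ell^{-i}|\nu_i|\le\ell$ for $0\le i\le d$. The forcing term in (11) is then at most $c(\ell+\rho^+)$.

If $\ell>\delta$ at all large times, as happens when $\delta=0$, note that $\int^\infty\ell=\infty$ because $\dot\ell\geq-\alpha\ell^2$. Lemma 15 then gives $|\eta|\le c$ eventually, which proves (12).

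Otherwise, Step 1 covers the large times with $\ell(t)\le\delta$. At any other large time $t$, let $s$ be the last earlier time with $\ell(s)=\delta$. Step 1 gives $|\eta(s)|\le c_K$. Since $\int_s^t\rho^+\ge\log(\ell(t)/\delta)$, Lemma 15 yields

$$
|\eta(t)|\le c+c_K(\delta/\ell(t))^a .
$$

Thus $|e_i|\le c\,\ell^i+c_K\delta^a\ell^{i-a}$, and Young's inequality gives (12) with $c$ independent of $K$.

*Step 3: the drift.*

The variable $e_0=\sigma-w_0$ satisfies $|e_0|\le4$ and $\dot e_0=e_1-\nu_0-\mu\sigma$. When $\mu>0$, we have $\operatorname{Re}(\bar e_0\sigma)\ge|\sigma|(|\sigma|-1)\ge2$. Hence

$$
\tfrac12\tfrac d{dt}|e_0|^2\le4|e_1-\nu_0|-2\mu .
$$

Integrating and using (12), we obtain, for all large $s\le t$,

$$
\phi(t)-\phi(s)\le4+c_1\int_s^t\ell+c_2\,\delta\,(t-s), \tag{13}
$$

where $c_1$ depends only on $r$, and $c_2$ on $r$ and $K$. Now fix $K=5+(c_1/\alpha)\log3$.

*Step 4: the gain.*

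If $\phi$ is bounded, it converges. One of the $\chi_k(\phi)$ then vanishes eventually, so $\ell=O(1/t)$.

Otherwise, let $[s_l,t_l]$ be the time interval during which $\phi$ lies in the $l$-th gap. One of the $\chi_k(\phi)$ vanishes on all of $[s_l,t_{l+1}]$, so

$$
\ell(t)\le\frac1{\alpha(t-s_l)}\qquad(s_l<t\le t_{l+1}). \tag{14}
$$

Put $\tau_l=s_{l+1}-s_l$ and $\tau'_l=t_l-s_l$, so that $0<\tau_l'\le\tau_l$. For $l$ at least some $l_0$, apply (13) and (14) on $[s_{l+1},t_{l+1}]$:

$$
K\le4+\frac{c_1}\alpha\log\Big(1+\frac{\tau'_{l+1}}{\tau_l}\Big)+c_2\,\delta\,\tau'_{l+1}.
$$

By the choice of $K$, either $\tau'_{l+1}\ge2\tau_l$ or $c_2\delta\tau'_{l+1}\ge1$.

If $\delta>0$, it follows that $\tau'_l\ge1/(c_2\delta)$ for all large $l$. Then (14) on $[t_l,t_{l+1}]$ gives $\ell\le c_2\delta/\alpha$.

If $\delta=0$, the $\tau_l$ at least double, so $s_l-s_{l_0}\le2\tau_{l-1}\le\tau'_l$ for $l>l_0$. On $[t_l,t_{l+1}]$ we get $t-s_{l_0}\le2(t-s_l)$, and (14) gives $\ell=O(1/t)$.

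In every case, (12) completes the proof. $\square$

Consider next a K3 block, with $r\ge1$, $d=r$ and $\gamma=g+\nu$. Stack $\mathbf w=(w_r,\dots,w_1)^T$, and define $\mathbf g$ and $\boldsymbol\nu$ in the same way. With $h(0)>0$, set

$$
\zeta=\frac{\hat w_r-g_0}{h^r},\qquad
\dot{\hat{\mathbf w}}=N\hat{\mathbf w}+\mathbf g-h^{\Gamma-I}b\,\zeta,\qquad
\dot h=-\alpha\min(h,1)+(|\zeta|-K)^+ . \tag{15}
$$

The exponents in the next lemma are those of [Levant, 2003]. The form (15) keeps the observer locally Lipschitz.

**Lemma 12.** *There are $K$ and $c$, depending only on $r$, such that all solutions of (15) exist on $[0,\infty)$ and, under (9), satisfy $\|\hat w_i-w_i\|_a\le c\,\delta^i$ for $1\le i\le r$. If $\delta=0$, the errors decay exponentially.*

**Proof.** Let $e=\hat{\mathbf w}-\mathbf w$, $\eta=h^{-\Gamma}e$ and $\rho=\dot h/h\ge-\alpha/h$. Then $\zeta=\eta_1+\nu_0h^{-r}$ and

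$$
\dot\eta=(h^{-1}G-\rho\Gamma)\eta-h^{-1}\big(b\nu_0h^{-r}+\mathbf e_rw_0+h^{I-\Gamma}\boldsymbol\nu\big).
$$

Since $h(t)\ge h(0)e^{-\alpha t}$, Lemma 15 bounds $\eta$ on bounded intervals. This bounds $\zeta$ and $h$, so solutions are global.

On an interval $[s,t]\subset[t_*,\infty)$ where $h\ge\delta$, the same lemma gives

$$
|\zeta(t)|\le|\eta(t)|+1\le c_3+c_3|\eta(s)|\exp\Big(-a\int_s^t(h^{-1}+\rho^+)\Big), \tag{16}
$$

with $c_3$ depending only on $r$. Fix $K=c_3+1$.

The integral in (16) diverges as $t\to\infty$, because $\int^\infty\rho^+<\infty$ makes $h$ bounded. So if $h>\delta$ at all large times, then eventually $|\eta|+1\le K$, and $h\to0$ exponentially. This settles the case $\delta=0$. It also shows that, for $\delta>0$, there are arbitrarily large times with $h(t)\le\delta$.

At such a time, let $J=[t-\delta,t]$. On $J$ we have $h\le2\delta$, and the equation for $h$ gives $\int_J|\zeta|\le(K+2)\delta$. Since $e_1=h^r\zeta-\nu_0$, it follows, with $e_{r+1}=0$, that

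$$
\frac1\delta\int_J|e_1|\le c\,\delta^r,\qquad \int_J|\dot e_l-e_{l+1}|\le c\,\delta^{r+1-l}\quad(1\le l\le r).
$$

Lemma 16 with $\tau=\delta$ yields $|\delta^{-\Gamma}e(t)|\le c$.

Every later excursion of $h$ above $\delta$ therefore starts with $|\eta|\le c$. During the excursion, (16) gives $|\zeta|\le|\eta|+1\le c_3+c(\delta/h)^a$. Thus $h$ decreases whenever $h/\delta$ exceeds a constant. Both $h/\delta$ and $\eta$ stay bounded by constants, and again $|\delta^{-\Gamma}e|\le c$. $\square$

**Proof of Theorem 10.** *(i)* Choose $H$ with $A-HC$ Hurwitz, and include in the observer the system

$$
\dot{\bar x}=A\bar x+H(y-C\bar x).
$$

The difference $x-\bar x$ obeys a stable linear equation driven by $u$ and $v$. So for $w=(x-\bar x,u)$, the quantity $\|w\|_a$ is bounded by a constant depending only on $\Sigma$ and $H$. Moreover,

$$
z=E\bar x+Zw,\qquad SP(\tfrac d{dt})w=g+\nu,\qquad g=S\begin{bmatrix}-H\\ I\end{bmatrix}(y-C\bar x),\qquad \nu=S\begin{bmatrix}v_1\\-v_2\end{bmatrix}.
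$$

Multiply $T$ and divide $S$ by a large constant, so that $\|T^{-1}w\|_a<1$ and $|\nu|\le|v|/2$. If $\|v\|_a\le\varepsilon$ with $0<\varepsilon\le1$, then (9) holds with $\delta=\varepsilon^{1/r}$.

Estimate the coordinates of positive weight as follows.

- For a stable K2 block, use a copy of the block driven by $g$.
- For a K4 block, which is observable, use a Luenberger observer.
- For an imaginary K2 block with $r\ge2$, use (10).
- For a K3 block, use (15) if $r\ge1$, and $\hat w_0=g_0$ if $r=0$.

For conjugate blocks, estimate one and conjugate the result. Each coordinate of weight $\vartheta>0$ is then estimated with asymptotic error at most $c\,\varepsilon^\vartheta$. Let $\hat w$ collect the estimates, with zeros for the coordinates of weight zero, and set $\hat z=E\bar x+ZT\hat w$.

By Lemma 6, all used coordinates have weight at least $\theta$. This proves (8), letting $\varepsilon\to0$ if $\|v\|_a=0$. For $v=0$, take $\delta=0$ in Lemmas 11 and 12. The stated rates follow from the second part of Lemma 6.

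With $\log h$ and $\log\ell_k$ as states, the observer has the form (2). System (15) has $r+1$ real states. System (10) has $r+3$ if $\lambda=0$, and $2r+3$ for a conjugate pair. Every block thus costs at most $3r$ states, and the order is at most $n+3n$.

*(ii)* Take a used coordinate $w_i$ of weight $\theta=i/r<1$. It is the first used coordinate of an imaginary K2 block or of a K3 block. Let $\psi$ have coordinates $w_l=(\mathrm j\delta)^l$ in that block, and zero elsewhere. Put $s=\lambda+\mathrm j\delta$ for K2, and $s=1/(\mathrm j\delta)$ for K3. For $0<\delta\le\delta_0$ with $\delta_0$ small, $s$ is imaginary and nonzero, and

$$
|\psi|\le c,\qquad|P(s)\psi|\le c\,\delta^r,\qquad|Z\psi|\ge\delta^i/c. \tag{17}
$$

Take $\delta=\delta_0\varepsilon^{1/r}$, and let $w$ be a fixed small multiple of $\operatorname{Re}(e^{st}\psi)$. Define $(v_1,-v_2)=P(\frac d{dt})w$. Both $(w,v)$ and $(-w,-v)$ have $|u|\le1$, $|v|\le\varepsilon$ and $y=0$. On one of them, the asymptotic error is at least $\|Zw\|_a\ge c'\varepsilon^\theta$.

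If no uncontrollable eigenvalue is imaginary, $[\,sI-A\ \ {-B}\,]$ has a right inverse bounded on $\mathrm j\mathbb R$. A correction of $\psi$ of size $O(\delta^r)$ then cancels the first $n$ entries of $P(s)\psi$. It preserves (17) because $i<r$, and it makes $v_1=0$.

*(iii)* Use (7) for a chain at $\lambda\in\mathrm j\mathbb R$ visible at $\kappa\ge1$. Choose $\tau>0$ with $e^{\lambda\tau}=1$, and set $t_k=4^k\tau$ and $w^k=c\,t_k^{-\kappa}W$. Since $W(t)=O((1+t)^\kappa)$, the first hypothesis of Lemma 8 holds for small $c$. Since $Zw^l(t_k)=c\,t_l^{-\kappa}ZW(0)$ and $\sum_{l\ge1}4^{-l\kappa}\le\frac13$, so does the second. The lemma gives the claim. $\square$

**Remark 13.** Neither the constant in (8) nor the order $4n$ is claimed to be minimal. The auxiliary states need not stay bounded. In particular, the gain $1/h$ in (15) tends to infinity when $v=0$.

## VI. Discussion

### A. Strong$^\star$ functional detectability: $\theta=1$

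**Theorem 14.** *Let $(C,A)$ be detectable. The following statements are equivalent.*

1. *$\theta=1$.*
2. *$\Sigma$ is strong$^\star$ functional detectable.*
3. *Some linear estimator is convergent.*
4. *Some estimator gives $z-\hat z\to0$ for every $x(0)$, every $v\to0$ and every bounded $u$, whatever its bound.*

**Proof.** *1 ⇒ 2.* In the proof of Theorem 10(i), only coordinates of weight one are used. Estimate the last coordinate of each K3 block by $g_0$. The observer is then linear and stable, and its error does not depend on $u$. For $v=0$, $y\to0$ gives $\hat z\to0$, hence $z\to0$.

*2 ⇒ 3.* By [Hautus, 1983, Theorem 3.2], statement 2 is equivalent to the existence of proper stable rational $X_1,X_2$ with $[X_1\ X_2]P=Z$. The estimator $\hat z=X_2y$ has error $X_1(x(0)+v_1)-X_2v_2$, so it is convergent.

*3 ⇒ 4* follows by scaling.

*4 ⇒ 1.* Theorem 7 gives $\theta>0$. Suppose $\theta<1$. Rescale the sinusoids obtained from (17) and multiply them by slowly varying cut-offs. This gives smooth real functions $w^k$ of compact support with $\max|Zw^k|\ge1$ and $|P(\frac d{dt})w^k|\le1/k$.

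Build $w=(x^w,u^w)$ from consecutive copies of $w^1$, then of $w^2$, and so on, each on an interval of length at least one. Drive the unperturbed plant from rest by $u^w$. If $w^k$ were repeated forever, $u^w$ would be bounded and the error would tend to zero. By causality, we can therefore pass to $w^{k+1}$ after a copy of $w^k$ during which $|z-\hat z|<\frac12$.

For the resulting $w$, we have $(f_1,f_2)=P(\frac d{dt})w\to0$. The state $x-x^w$, with zero input and perturbation $(-f_1,f_2)$, produces the same $y$. The output to be estimated is now $z-Zw$. Its estimation error exceeds $\frac12$ at arbitrarily large times, contradicting statement 4. $\square$

The dimension count in the proof of Theorem 7 shows that $\theta=1$ amounts to equal normal ranks, equal zeros with multiplicities in $\operatorname{Re}s\ge0$, and all the Toeplitz inclusions. This recovers the Toeplitz form of the criterion in [Di Loreto and Ébérard, 2025].

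That preprint also restates the inclusions through subspaces $\mathscr V^\star\cap\operatorname{Im}B_e$. The restatement is not used here because it is not equivalent. In Example 3, $\mathscr V^\star_{C,D}\cap\operatorname{Im}B_e=0$, so the subspace inclusion holds although (6c) fails.

### B. State reconstruction: $Z=[\,I_n\ \ 0\,]$

The used coordinates are the differentiated ones. Hence $\theta>0$ exactly when there is no K1 block with $r\ge1$ and no zero in $\operatorname{Re}s\ge0$, which is strong detectability. Then $\kappa=\infty$ and $1/\theta$ is the largest $r$ among the K3 blocks, or $1$ if none has $r\geq1$.

This is the condition used by sliding-mode state observers. For state reconstruction, no imaginary zero can be tolerated, so the situation of Example 4 arises only in functional estimation.

### C. Input reconstruction: $Z=[\,0\ \ I_m\,]$

Condition (6c) gives $\operatorname{rank}D=m$. Condition (6a) and detectability make $P(\mathrm j\omega)$ injective. There are then no nonzero chains on $\mathrm j\mathbb R\cup\{\infty\}$, so $\theta\in\{0,1\}$. An amplitude bound therefore does not enlarge the class of plants whose whole input can be reconstructed.

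## VII. Conclusion

For a detectable plant with a known input bound, conditions (6) characterize the existence of a convergent functional observer. The multiplicities of imaginary zeros and the higher Toeplitz inclusions govern its accuracy and speed, through $\theta$ and $\kappa$. Questions not settled here are the best constant in (8), the least observer order, and the optimal exponent under measurement noise alone when uncontrollable imaginary modes are present.

## VIII. Appendix

The first lemma is a variant of the scaling inequality of [Praly, 2003]. Its norm is that of [Gauthier et al., 1992], with a polynomial weight in place of the exponential one.

**Lemma 15.** *For each $d\ge1$, there are $b\in\mathbb R^d$, $a,\alpha\in(0,\frac12]$ and $c>0$ with the following property. Let $G=N-b\mathbf e_1^T$ and $\Lambda\in\{\Delta,\Gamma\}$. Suppose that, on $[s,t]$,*

$$
\dot\eta=(\beta G-\rho\Lambda)\eta+f,\qquad\beta>0,\qquad\rho\ge-\alpha\beta,\qquad|f|\le c_0(\beta+\rho^+),
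$$

*where $\eta$ is $\mathbb C^d$-valued and $\beta,\rho$ are real and integrable. Then*

$$
|\eta(t)|\le c\,c_0+c\,|\eta(s)|\exp\Big(-a\int_s^t(\beta+\rho^+)\Big).
$$

**Proof.** Associate with $\eta$ the polynomial $p(\tau)=\sum_{i=1}^d\eta_i(-\tau)^{i-1}/(i-1)!$. Define an inner product by

$$
\|\eta\|^2=\int_0^\infty|p|^2\varpi,\qquad \varpi(\tau)=(1+\tau)^{-2d}.
$$

The maps $N$ and $\Delta$ act as $p\mapsto-p'$ and $p\mapsto p+\tau p'$. Integration by parts gives

$$
\operatorname{Re}\langle\eta,N\eta\rangle=\tfrac12|\eta_1|^2-d\int_0^\infty\frac{|p|^2\varpi}{1+\tau},\qquad
\operatorname{Re}\langle\eta,\Delta\eta\rangle=\int_0^\infty\Big(\frac12+d\cdot\frac{\tau}{1+\tau}\Big)|p|^2\varpi .
$$

Define the real vector $b$ by $\langle b,\eta\rangle=\eta_1$. The first identity gives $\operatorname{Re}\langle\eta,G\eta\rangle\le-2a\|\eta\|^2$ for some $a\in(0,\frac12]$. The second, together with $\Gamma=(d+1)I-\Delta$, places $\operatorname{Re}\langle\eta,\Lambda\eta\rangle$ between $\frac12\|\eta\|^2$ and $(d+\frac12)\|\eta\|^2$. With $\alpha=a/(d+1)$, it follows that

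$$
\tfrac d{dt}\|\eta\|\le-a(\beta+\rho^+)\|\eta\|+\|f\|
$$

almost everywhere. Integrate and use the equivalence of norms. $\square$

The second lemma is an integrated form of the Landau–Kolmogorov inequality.

**Lemma 16.** *Let $f_0,\dots,f_d$ be absolutely continuous on $J=[t-\tau,t]$, and put $f_{d+1}=0$. Suppose that*

$$
\frac1\tau\int_J|f_0|\le\beta,\qquad\Big|\int_s^t(\dot f_i-f_{i+1})\Big|\le\beta\tau^{-i}\quad(s\in J,\ 0\le i\le d).
$$

*Then $|f_i(t)|\le c\,\beta\tau^{-i}$, where $c$ depends only on $d$.*

**Proof.** Let $p$ be the polynomial of degree at most $d$ with $p^{(i)}(t)=f_i(t)$. Descending induction gives $|f_i-p^{(i)}|\le(d+1-i)\beta\tau^{-i}$ on $J$. So the mean of $|p|$ on $J$ is at most $(d+2)\beta$. Rescale $J$ to unit length and use the equivalence of norms on polynomials of degree at most $d$. $\square$
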